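# An Area Law for the Label Budget of Online Asymmetric Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online active learning classifies a data stream while buying only a few of its labels. On imbalanced streams, false alarms and misses carry different costs, and the right costs may be unknown until the stream ends. We determine how many labels this problem requires. The learner outputs scores, and its ROC curve must pass within $R(a,b)$ errors of every classifier, in a class of size $N$, that makes $a$ false alarms and $b$ misses. For any nondecreasing tolerance $R$ above the scale of sampling fluctuations, and any stream of length $T$,

$$O\Big(\log(NT)\Big[\frac{T}{R(0,0)}+\iint\frac{da\,db}{R(a,b)^2}\Big]\Big)$$

labels suffice. Once the region served more cheaply by uniform sampling is removed, the area term is also necessary up to a constant factor for $N\ge T$. The label budget is therefore governed by the *product* of the two error counts. As consequences, we find the exact logarithmic price of adapting to all operating points, and we improve the first-order label complexity of agnostic active learning when the two error types are sufficiently unbalanced.

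## 1 Introduction

Fraud monitoring, medical screening and network security all produce data faster than experts can label it. Online active learning (OAL) addresses this by deciding, as each sample arrives, whether its label is worth part of a fixed budget [4].

Such streams are usually imbalanced, so accuracy is a poor measure of quality. The standard replacements are the weighted *sum* of sensitivity and specificity and the weighted misclassification *cost*. To optimize them, CSOAL [2] makes the update asymmetric and OAAL [3] makes the query asymmetric. The OA3 algorithm of Zhang et al. [1] does both.

That work leaves three questions open.

- Its bounds depend on the round at which the budget runs out, so they do not say how large the budget must be.
- Its guarantee for *sum* requires the class ratio in advance, a restriction noted in [1].
- The studies [1] and [3] give opposite advice on which predictions to query more often.

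General theory does not settle these questions. On arbitrary streams, uniform sampling is minimax optimal when the quality of the comparator is ignored [5]. On i.i.d. data, Hanneke [6] proved that the optimal leading term for excess error $\varepsilon$ is $v\nu^2/\varepsilon^2$, where $v$ is the VC dimension and $\nu$ is the best error rate. That theorem concerns a single symmetric loss.

In this paper, we treat all operating points at once on arbitrary streams. We show that the required budget is an area in the plane of false alarms and misses, measured in units of squared tolerance. This has three consequences.

1. Matching every classifier with at most $P$ false alarms and $Q$ misses, to within $r$ errors, has leading label cost $PQ\log N/r^2$. Uniform sampling needs $T\min\{P,Q\}\log N/r^2$. When false alarms outnumber misses, the leading term thus shrinks by the false-alarm frequency $P/T$, even if half of the positives are missed.
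2. With $B$ labels and no knowledge of costs, class ratio or error levels, the optimal leading term of the tolerance is $\log(B/D)\sqrt{Dab/B}$, where $D\asymp\log(NT)$. The logarithm is necessary.
3. On i.i.d. data, the factor $\nu^2$ in [6] can be replaced, up to logarithms, by $\alpha\beta$. Here $\alpha$ and $\beta$ are given bounds on the probabilities of the two error types.

Section 2 presents the problem and the algorithm, and Section 3 states the upper and lower bounds. Section 4 treats infinite classes, and Section 5 concludes. Proofs are in Appendix A and related work is in Appendix B.

## 2 Setup and Algorithm

### 2.1 Problem Formulation

Let $H$ be a class of $N$ classifiers $h:\mathcal X\to\{0,1\}$. Each round $t=1,\dots,T$ proceeds as follows.

1. The environment picks $(x_t,y_t)$ with $y_t\in\{0,1\}$, possibly as a function of all earlier rounds.
2. The learner sees $x_t$ and outputs a score $s_t\in\mathcal G=\{0,1/T,\dots,1\}$.
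3. The learner may query $y_t$. At most $B$ queries are allowed in total.

A *threshold rule* with threshold $\theta\in\mathcal G$ is a function $g(s)=\mathbb I(s>\theta)+\xi\,\mathbb I(s=\theta)$ with $\xi\in[0,1]$. It is *deterministic* if $\xi\in\{0,1\}$. Threshold rules are totally ordered pointwise, and they trace the ROC curve of the scores.

Write $h_t=h(x_t)$ and $g_t=g(s_t)$. For a classifier or rule $z$, define

$$\mathrm{FP}(z)=\sum_t z_t(1-y_t),\qquad \mathrm{FN}(z)=\sum_t(1-z_t)y_t .$$

A subscript $n$ restricts a quantity to the first $n$ rounds. If the stream has $T_p$ positives and $T_n$ negatives, the two metrics of [1] are

$$\mathrm{sum}=1-\alpha_p\frac{\mathrm{FN}}{T_p}-\alpha_n\frac{\mathrm{FP}}{T_n},\qquad \mathrm{cost}_\theta=\theta\,\mathrm{FP}+(1-\theta)\,\mathrm{FN},$$

with weights $\alpha_p+\alpha_n=1$. Expanding the definitions gives

$$\mathrm{cost}_\theta(g)-\mathrm{cost}_\theta(h)=\sum_t(h_t-g_t)(y_t-\theta).\tag{1}$$

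For $h\in H$, let $g^h$ be a threshold rule with $\sum_tg^h_t=\sum_th_t$. It flags the highest-scored samples and raises as many alarms as $h$. Finding it requires no labels. We define

$$\mathrm{Reg}(h)=\mathrm{FN}(g^h)-\mathrm{FN}(h)=\mathrm{FP}(g^h)-\mathrm{FP}(h).$$

This one quantity controls both error counts, and hence both metrics under every weighting.

A *tolerance* is a function $R:[0,T]^2\to(0,\infty]$ that is nondecreasing in each argument. The value $\infty$ marks classifiers of no interest. The learner *meets* $R$ if

$$\mathrm{Reg}(h)\le R\big(\mathrm{FP}(h),\mathrm{FN}(h)\big)\quad\text{for all }h\in H.$$

Fix $\delta\in(0,1/4]$, and put $D=\ln(NT/\delta)$ and $R_0=R(0,0)$. The letters $c,C$ denote positive universal constants, and $C_0$ is a fixed, sufficiently large one. We call $R$ *admissible* if

$$C_0D\le R_0\le T/48,\qquad R(a,b)^2\ge C_0D\min\{a,b\}.$$

The two lower bounds keep our query probabilities at most one. The complexity of a tolerance is

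$$\Lambda(R)=\inf_{u\ge 1/R_0}\big\{uT+I(u)\big\},\qquad I(u)=\iint_{[0,T]^2}\frac{\mathbb I\big(\min\{a,b\}>uR(a,b)^2\big)}{R(a,b)^2}\,da\,db .$$

The term $uT$ pays for uniform sampling. The term $I(u)$ is the area that uniform sampling leaves unserved. In particular, $\Lambda(R)\le T/R_0+\iint R^{-2}$.

### 2.2 Algorithm Scheme

The algorithm produces scores that behave like probabilities on a family of tests. It then uses those scores to decide which labels to buy.

> **Algorithm 1.** Set all weights to 1. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and form the query function $p_t(\cdot)$ in (4).
> 2. Draw and output $s_t$ as in Section 2.3.
> 3. Draw $Z_t\sim\mathrm{Bernoulli}(p_t(s_t))$, and query $y_t$ if $Z_t=1$.
> 4. Update the weights by (3).
>
> If a query would exceed the budget, stop querying and output 0 from then on.

### 2.3 Update Rule

Let $\mathcal C$ be the set of *cells* $(a,b)$ with $a,b\in\{1,4,16,\dots\}\cap[1,T]$. Let $\mathcal R$ consist of $R_0$ and the finite values of $R$ on $\mathcal C$.

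For each $h\in H$, $\theta\in\mathcal G$ and deterministic rule $g$ with threshold $\theta$, we use the following *tests* $f_t(s,y)$:

$$(h_t-g(s))(y-\theta),\qquad -z(1-y),\qquad -(1-z)y,\qquad\text{where }z=h_t\text{ or }z=g(s).\tag{2}$$

Let $J$ be the number of pairs $(f,r)$ with $f$ a test and $r\in\mathcal R$. Put $\ell=1+2\ln(3J/\delta)$, so that $\ell\le CD$. The pair $(f,r)$ has learning rate $\lambda=2\ell/r$, and we set

$$\psi_t(s)=\mathbb E_{y\sim\mathrm{Ber}(s)}\Big[f_t(s,y)+\frac{2\lambda f_t(s,y)^2}{p_t(s)}\Big].$$

The weight of the pair is updated by

$$W_t=W_{t-1}\,\frac{e^{-\lambda\psi_t(s_t)}}{1-Z_t\lambda f_t(s_t,y_t)/p_t(s_t)} .\tag{3}$$

This uses $y_t$ only when it has been queried.

Let $F_t(s,y)$ be the mean over $Z_t$ of the factor in (3) when $(s_t,y_t)=(s,y)$. Let $\Phi_t(s,y)$ be the average of $F_t(s,y)$ over all pairs, weighted by $W_{t-1}$. Put $\Delta_t(s)=\Phi_t(s,1)-\Phi_t(s,0)$. The score is chosen as follows.

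- If $\Delta_t(0)\le0$, output $0$.
- Otherwise, if $\Delta_t(1)\ge0$, output $1$.
- Otherwise, find adjacent grid points $s<s'$ with $\Delta_t(s)>0\ge\Delta_t(s')$. Randomize between them so that $\mathbb E\,\Delta_t(s_t)=0$.

**Time complexity.** Bisection finds $s$ and $s'$, so a round takes $O(J\log T)=\tilde O(NT)$ operations.

### 2.4 Asymmetric Query Strategy

Call a cell *funded at $u$* if $\min\{a,b\}>uR(a,b)^2$, and let

$$S(u)=\sum_{(a,b)\text{ funded at }u}\frac{ab}{R(a,b)^2}.$$

Choose $u\ge1/R_0$ to minimize $uT+S(u)$. The minimum exists because $S$ is a right-continuous, nonincreasing step function. Admissibility gives $S(1/(C_0D))=0$, so $u\le1/(C_0D)$.

Each funded cell has its own account. The account is *open* in round $t$ if

$$\sum_{i<t}\min\{as_i,\,b(1-s_i)\}\le26ab.$$

The query probability is

$$p_t(s)=500\,\ell\cdot\max\Big\{u,\ \max_{(a,b)\text{ open}}\frac{\min\{as,\ b(1-s)\}}{R(a,b)^2}\Big\}.\tag{4}$$

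Admissibility gives $p_t\le500\ell/(C_0D)\le1$. Every learning rate satisfies $\lambda\le2\ell u\le p_t/4$.

**Proposition 1.** *On every run, $\sum_tp_t(s_t)\le M:=500\ell\,(uT+27S(u))\le CD\Lambda(R)$.*

**Remark.** Each account queries according to a tent function with peak at $s=b/(a+b)$. When $a\gg b$, the tent rises steeply to its peak and then falls slowly. Scores above the peak are therefore sampled heavily over a wide range. This agrees with the experiments of [1], which favor querying positive predictions.

## 3 Theoretical Analysis

We first give two lemmas for the algorithm run without the budget cap. The first says that, on every test, the labels behave as if they had been drawn from the scores.

**Lemma 1.** *With probability at least $1-2\delta/3$, for all pairs $(f,r)$ and all $n\le T$,*
$$\sum_{t\le n}f_t(s_t,y_t)\le\sum_{t\le n}\psi_t(s_t)+r/2.$$

Define the *forecast counts*, which involve no labels:
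$$\widehat{\mathrm{FP}}(z)=\sum_tz_t(1-s_t),\qquad \widehat{\mathrm{FN}}(z)=\sum_t(1-z_t)s_t.$$

Take a target $(P,Q)\in[0,T]^2$ with $R(P,Q)<\infty$. If $\min\{P,Q\}<1$, let $r=R_0$. Otherwise, round $P$ and $Q$ down to a cell $(a,b)$ and let $r=R(a,b)$. In both cases $r\le R(P,Q)$. A classifier or rule $z$ *fits the target at time $n$* if

$$\widehat{\mathrm{FP}}_n(z)\le2P+5r,\qquad\widehat{\mathrm{FN}}_n(z)\le2Q+5r.$$

**Lemma 2.** *On the event of Lemma 1, the following hold for every target and every $n$.*

*(i) If $\mathrm{FP}_n(z)\le P+2r$ and $\mathrm{FN}_n(z)\le Q+2r$, then $z$ fits.*

*(ii) If $h\in H$ and a rule $g$ with threshold $\theta$ both fit, then $\mathrm{cost}_{\theta,n}(g)\le\mathrm{cost}_{\theta,n}(h)+r$.*

These lemmas yield the upper half of the area law.

**Theorem 1.** *Let $R$ be admissible and $B\ge CD\Lambda(R)$. On every stream, with probability at least $1-\delta$, Algorithm 1 meets $R$ on all prefixes simultaneously.*

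The same scores serve every weighting of the two metrics.

**Theorem 2.** *On the event of Theorem 1, the following hold for all $h\in H$.*

*(a) For all $\alpha_p,\alpha_n$,*
$$\mathrm{sum}(g^h)\ge\mathrm{sum}(h)-\Big(\frac{\alpha_p}{T_p}+\frac{\alpha_n}{T_n}\Big)R\big(\mathrm{FP}(h),\mathrm{FN}(h)\big).$$

*(b) For every $\theta\in\mathcal G$ and target $(P,Q)$, a rule $g^*$ computed from $\theta,P,Q$ and the scores alone satisfies $\mathrm{cost}_\theta(g^*)\le\mathrm{cost}_\theta(h)+R(P,Q)$ whenever $\mathrm{FP}(h)\le P$ and $\mathrm{FN}(h)\le Q$.*

*(c) Let $\theta\in\mathcal G\cap(0,1)$, let $(P,Q)$ be a target, and put $K=\mathrm{cost}_\theta(h)+2R(P,Q)$. Suppose $P\ge\min\{T,K/\theta\}$ and $Q\ge\min\{T,K/(1-\theta)\}$. Then the real-time rule $g_\theta(s)=\mathbb I(s>\theta)$ satisfies $\mathrm{cost}_\theta(g_\theta)\le\mathrm{cost}_\theta(h)+R(P,Q)$.*

We next turn to the converse. Let $B^*(R)$ be the least budget such that, for every class of at most $N$ classifiers, some learner meets $R$ with probability at least $3/4$ on every fixed stream.

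**Theorem 3.** *Let $N\ge T\ge C$, let $\delta=1/4$, and let $R$ be admissible.*

*(a) If $\Lambda(R)\ge CT/R_0$, then*
$$B^*(R)=\Theta\big(\Lambda(R)\ln N\big).$$

*(b) In all cases, $c\Lambda(R)\ln N/\ln(T/R_0)\le B^*(R)\le C\Lambda(R)\ln N$.*

*(c) Let $\min\{P,Q\}\ge CR(P,Q)$. For some class of size at most $N$, a learner that queries each round with probability at most $B/T$ needs $B\ge cT\min\{P,Q\}\ln N/R(P,Q)^2$.*

**Remark.** Let $R$ equal a constant $r$ on a region and $\infty$ elsewhere. Two cases are of particular interest.

| Region | Order of $\Lambda(R)$ |
|---|---|
| $a\le P,\ b\le Q$ | $T/r+PQ/r^2$ |
| $\theta a+(1-\theta)b\le L$, with $L\le T\min\{\theta,1-\theta\}$ | $T/r+L^2/\big(\theta(1-\theta)r^2\big)$ |

At $\theta=1/2$, the second row has the form $\nu^2/\varepsilon^2$ found in [6]. That term is the area of a triangle.

Finally, we consider a learner that is given a budget and no target.

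**Theorem 4.** *Let $m=B/D$ exceed a sufficiently large constant, and let $B\le T^{2/3}$. Consider*
$$R(a,b)=\kappa\sqrt{ab/m}+\kappa'\,T/m .$$

*(a) With $\kappa=C\ln m$ and $\kappa'=C$, Algorithm 1 meets $R$ within budget $B$ with probability at least $1-\delta$. On the same event, every $\theta\in\mathcal G$ with $\epsilon_\theta:=\kappa/\sqrt{\theta(1-\theta)m}\le1/4$ satisfies*
$$\mathrm{cost}_\theta(g_\theta)\le(1+2\epsilon_\theta)\min_h\mathrm{cost}_\theta(h)+2\kappa'T/m.$$

*(b) Let $N\ge T$ and $\delta=1/4$. With $\kappa=c\ln m$, we have $B^*(R)>B$, even for $\kappa'=m^{1/4}$.*

## 4 Enhanced Algorithm for Infinite Classes

Algorithm 1 uses a classifier only through its current prediction. We can therefore replace an infinite class by a finite cover.

**Theorem 5.** *(a) If $H$ has Littlestone dimension $v\ge1$, Theorems 1, 2 and 4(a) hold with $D=O(v\ln T+\ln(1/\delta))$.*

*(b) Let $H$ have VC dimension $v\ge1$, with the usual measurability conditions, and let the data be i.i.d. Given $\alpha,\beta,\varepsilon,\delta$, a learner can draw $\tilde O(v/\varepsilon^2)$ samples and query*
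$$\tilde O\Big(v\Big(\frac{\alpha\beta}{\varepsilon^2}+\frac1\varepsilon\Big)\Big)$$
*labels so that the following holds with probability at least $1-\delta$. For every $\theta\in[0,1]$, and with no further labels, it outputs a randomized classifier whose expected $\theta$-cost is at most $\varepsilon$ above that of every $h\in H$ satisfying*
$$\Pr(h(x)=1,y=0)\le\alpha,\qquad\Pr(h(x)=0,y=1)\le\beta .$$
*Here $\tilde O$ hides logarithms of $v$, $1/\varepsilon$ and $1/\delta$.*

**Remark.** For ordinary classification, the leading term in [6] is $v(\alpha+\beta)^2/\varepsilon^2$ when $\alpha$ and $\beta$ are the error probabilities of the best classifier. Part (b) replaces the squared sum by the product. In exchange, it has logarithmic factors and takes $\alpha,\beta$ as inputs.

## 5 Conclusion

We have characterized the label budget needed to match a class of classifiers at all operating points of an arbitrary stream. The answer is an area, and a combination of tent-shaped query rules attains it. For $N\ge T$, the bounds match up to constants when $\Lambda(R)\ge CT/R_0$, and up to a factor $\ln(T/R_0)$ otherwise. Closing that gap, and avoiding a running time linear in $N$, remain open.

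## Appendix A: Proofs of Theorems

### A.1 Proof of Proposition 1

Each account accumulates at most $26ab+\min\{a,b\}\le27ab$ over the rounds in which it is open. Bounding the maxima in (4) by sums gives $\sum_tp_t(s_t)\le M$.

We now compare $S$ and $I$ for any $u\ge1/R_0$, using the monotonicity of $R$.

If $(a,b)$ is funded at $4u$, the rectangle $(a/4,a]\times(b/4,b]$ contributes at least $\frac9{16}ab/R(a,b)^2$ to $I(u)$. These rectangles are disjoint, so $S(4u)\le2I(u)$.

A point counted in $I(4u)$ has both coordinates above 1. It therefore lies in $[a,4a)\times[b,4b)$ for some cell, and that cell is funded at $u$. Hence $I(4u)\le9S(u)$.

Writing $\Lambda'=\min_{u\ge1/R_0}\{uT+S(u)\}$, we obtain

$$\Lambda(R)/9\le\Lambda'\le4\Lambda(R).\tag{5}$$

The bound on $M$ follows. ∎

### A.2 Proof of Lemma 1

Fix a pair $(f,r)$ and write $X=\lambda f/p$, so that $|X|\le1/4$. Then

$$F_t(s,y)=e^{-\lambda\psi_t(s)}\Big(1+\frac{\lambda f}{1-X}\Big)\le e^{-\lambda\psi_t(s)}\Big(1+\lambda f+\frac{2\lambda^2f^2}{p}\Big).$$

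The mean of the right side over $y\sim\mathrm{Ber}(s)$ is $e^{-\lambda\psi}(1+\lambda\psi)\le1$. Therefore, for both values of $y$,

$$\Phi_t(s,y)\le1+(y-s)\Delta_t(s).$$

Since $|\psi|\le3/2$ and $\lambda\le1/4$, we also have $|\Delta_t|\le e^{3/8}(\frac13+\frac14)\le1$.

In the first two cases of the score rule, $(y_t-s_t)\Delta_t(s_t)\le0$. In the third case, $y_t$ is fixed before $s_t$ is drawn and $\mathbb E\Delta_t(s_t)=0$. Thus

$$\mathbb E[(y_t-s_t)\Delta_t(s_t)]=\mathbb E[(s-s_t)\Delta_t(s_t)]\le1/T.$$

The total weight divided by $(1+1/T)^t$ is therefore a nonnegative supermartingale starting at $J$. By Ville's inequality, with probability at least $1-\delta/3$, every weight stays below $3eJ/\delta$ at all times.

Next consider

$$U_n=\prod_{t\le n}e^{\lambda f_t(s_t,y_t)}\Big(1-\frac{Z_t\lambda f_t(s_t,y_t)}{p_t(s_t)}\Big).$$

Each factor has mean $e^{\lambda f}(1-\lambda f)\le1$ over $Z_t$. By Ville's inequality and a union bound, with probability at least $1-\delta/3$, we have $U_n\le3J/\delta$ for all pairs and all $n$.

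On both events,

$$\exp\Big(\lambda\sum_{t\le n}\big(f_t(s_t,y_t)-\psi_t(s_t)\big)\Big)=W_nU_n\le e^{\ell}.$$

Since $\ell/\lambda=r/2$, the lemma follows. ∎

### A.3 Proof of Lemma 2

All sums run over $t\le n$. We use the pairs whose second component is $r$.

(i) For the test $-z(1-y)$, the bound $2\lambda/p\le1/2$ gives $\psi_t(s)\le-z(1-s)/2$. Lemma 1 then yields $\widehat{\mathrm{FP}}_n(z)\le2\mathrm{FP}_n(z)+r$. The test $-(1-z)y$ gives the same bound for FN. By linearity, both bounds extend to all threshold rules. This proves (i).

(ii) Let $e_t=|h_t-g_t|$. First suppose $g$ is deterministic. Under $y\sim\mathrm{Ber}(s_t)$, the first test in (2) has mean $-e_t|s_t-\theta|$ and second moment $e_t[s_t(1-s_t)+(s_t-\theta)^2]$. Since $2\lambda/p\le1$, the negative mean absorbs the term $(s_t-\theta)^2$. Lemma 1 and (1) give

$$\mathrm{cost}_{\theta,n}(g)-\mathrm{cost}_{\theta,n}(h)\le\frac{4\ell}{r}V+\frac r2,\qquad V=\sum_t\frac{e_ts_t(1-s_t)}{p_t(s_t)}.\tag{6}$$

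Because $h_t$ is binary, $e_t$ is affine in $g_t$. Hence (6) holds for every rule with threshold $\theta$. It remains to show that $V\le52r^2/(500\ell)$.

We have $e_t\le h_t+g_t$ and $e_t\le(1-h_t)+(1-g_t)$. As both $h$ and $g$ fit,

$$\sum_te_t(1-s_t)\le4P+10r,\qquad\sum_te_ts_t\le4Q+10r.\tag{7}$$

Note also that $1\le r\le ur^2$.

*Case 1: $\min\{P,Q\}<1$, or the cell $(a,b)$ is not funded.* Then $\min\{P,Q\}\le4ur^2$, so one of the sums in (7) is at most $26ur^2$. Since $p_t\ge500\ell u$, we get $V\le26r^2/(500\ell)$.

*Case 2: the cell is funded.* Then $r<\min\{a,b\}$, $P<4a$ and $Q<4b$. Since $g$ fits,

$$\sum_t\min\{as_t,b(1-s_t)\}\le a\,\widehat{\mathrm{FN}}_n(g)+b\,\widehat{\mathrm{FP}}_n(g)\le26ab.$$

The account is therefore open throughout the first $n$ rounds. By (4) and (7),

$$V\le\frac{r^2}{500\ell}\sum_te_t\Big(\frac{1-s_t}{a}+\frac{s_t}{b}\Big)\le\frac{52r^2}{500\ell}.\qquad∎$$

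### A.4 Proof of Theorem 1

Run the algorithm without the cap. The process $\prod_t2^{Z_t}e^{-p_t(s_t)}$ is a supermartingale, and $M\ge500\ell$. By Proposition 1,

$$\Pr\Big(\sum_tZ_t>2M\Big)\le(e/4)^M\le\delta/3.$$

So, with probability at least $1-\delta$, the cap has no effect and Lemma 2 applies.

Fix $h$ and a prefix length $n^*$. Take the target $(P,Q)=(\mathrm{FP}_{n^*}(h),\mathrm{FN}_{n^*}(h))$, and assume $R(P,Q)<\infty$. We show by induction that $\mathrm{Reg}_n(h)\le r$ for all $n\le n^*$. The case $n=0$ is trivial.

Let $g$ and $g'$ match the number of alarms of $h$ at times $n-1$ and $n$, respectively. At time $n$, each error count of $g$ exceeds that of $h$ by at most $r+1$.

If $g'\ge g$, then $\mathrm{FN}_n(g')\le\mathrm{FN}_n(g)$. Otherwise $g'\le g$, and $\mathrm{FP}_n(g')\le\mathrm{FP}_n(g)$. In either case, $\mathrm{Reg}_n(h)\le r+1\le2r$.

By Lemma 2(i), both $g'$ and $h$ fit at time $n$. Their cost difference equals $\mathrm{Reg}_n(h)$ for every $\theta$. Lemma 2(ii) now gives $\mathrm{Reg}_n(h)\le r$. ∎

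### A.5 Proof of Theorem 2

(a) This follows from Theorem 1 and the definition of $\mathrm{Reg}$.

(b) The rules that fit at time $T$ form a closed interval in the pointwise order. The induction in A.4 uses only that the counts of $h$ are at most $P$ and $Q$. Hence $h$ and $g^h$ both fit. Let $g^*=g_\theta$ if $g_\theta$ fits, and otherwise let $g^*$ be the endpoint of the interval nearest to $g_\theta$.

Let $\theta^*$ be the threshold of $g^*$. By (1),

$$\mathrm{cost}_\theta(g^*)-\mathrm{cost}_\theta(h)=\big[\mathrm{cost}_{\theta^*}(g^*)-\mathrm{cost}_{\theta^*}(h)\big]+(\theta^*-\theta)\sum_t(g^h_t-g^*_t).$$

The bracket is at most $r$ by Lemma 2(ii). The last term is never positive:

- If $g^*=g_\theta$, we take $\theta^*=\theta$.
- If $g_\theta$ lies above the interval, then $\theta^*\ge\theta$ and $g^*\ge g^h$.
- If $g_\theta$ lies below the interval, both inequalities reverse.

(c) Suppose the excess cost of $g_\theta$ over $h$ is at most $r$ at time $n-1$. At time $n$, both costs are then at most $K$, so both pairs of error counts are at most $(P,Q)$. By Lemma 2, the excess at time $n$ is again at most $r$. Induction completes the proof. ∎

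### A.6 Proof of Theorem 3

The upper bounds follow from Theorem 1, since $D\le3\ln N$. For the lower bounds, we construct one stream on which the learner must pay separately for many cells.

**Lemma 3.** *Under the hypotheses of Theorem 3, let $\mathcal K\subseteq\mathcal C$ satisfy:*

1. *$\sum_{\mathcal K}(a+b)\le3T$;*
2. *$\min\{a,b\}\ge10^5R(a,b)$ for every cell of $\mathcal K$;*
3. *for each $(a,b)\in\mathcal K$, the tolerances of the smaller cells of $\mathcal K$ with the same ratio $b/a$ sum to at most $R(a,b)/39$.*

*Then there are a class of size at most $N$ and a random stream with one phase per cell, of length at most $(a+b)/200$, with the following property. Any learner that meets $R$ with probability at least $3/4$ on all fixed streams makes, in expectation, at least $c\,ab\ln N/R(a,b)^2$ queries in the phase of $(a,b)$.*

**Proof.** *Construction.* Let $d=\lfloor\frac12\log_2N\rfloor$. For a cell $\varphi=(a,b)$, put

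$$r=R(a,b),\qquad\theta=\frac b{a+b},\qquad w=d\Big\lfloor\frac{a+b}{200d}\Big\rfloor,\qquad\gamma=\frac{40r}{w}.$$

Condition 2 and admissibility give $(a+b)/400\le w\le(a+b)/200$ and $\gamma\le\theta(1-\theta)/2$.

The phase of $\varphi$ consists of $d$ blocks of length $w/d$. Draw $\sigma\in\{0,1\}^d$ uniformly, independently for each phase. Block $i$ repeats the instance $(\varphi,i)$. Its labels are independent, with mean $\theta+\gamma$ if $\sigma_i=1$ and $\theta-\gamma$ otherwise.

Order the phases by nondecreasing product $ab$. Pad the stream to length $T$ with an instance $\bot$ whose label is 0.

For each $\varphi$ and $\sigma$, the class contains a classifier $h_{\varphi,\sigma}$. It predicts $\sigma_i$ on $(\varphi,i)$, predicts $\mathbb I(\theta'>\theta)$ on any other phase with parameter $\theta'$, and predicts 0 on $\bot$. The class has size at most $|\mathcal C|2^d\le N$.

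Suppose the expected number of queries in phase $\varphi$ is at most $c'd\,ab/r^2$, where $c'$ is small. Replace everything after this phase by padding. This does not change the learner's behavior up to the end of the phase. Let $h=h_{\varphi,\sigma}$ for the true $\sigma$. We show that the learner probably fails against $h$.

*Step 1: $h$ has few errors.* Each remaining phase $(a',b')$ has $a'b'=4^{-i}ab$ and $b'/a'=4^jb/a$, for integers $i\ge0$ and $j$. Thus $a'=2^{-i-j}a$ and $b'=2^{-i+j}b$. In expectation, that phase has at most $a'/200$ negatives and $b'/200$ positives.

False alarms of $h$ occur only where $j\ge0$, and misses only where $j\le0$. Summing the geometric series gives $\mathbb E\,\mathrm{FP}(h)\le a/50$ and $\mathbb E\,\mathrm{FN}(h)\le b/50$. By Markov's inequality, $R(\mathrm{FP}(h),\mathrm{FN}(h))\le r$ with probability at least $0.96$.

*Step 2: no threshold recovers $\sigma$.* Compare the learner's view with its view when all labels of phase $\varphi$ have mean $\theta$. Each query in the phase contributes at most $\gamma^2/(\theta(1-\theta))\le Cr^2/(ab)$ to the KL divergence. By the chain rule, the mutual information between $\sigma$ and the view is at most $Cc'd$.

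Each deterministic rule gives an estimate $\hat\sigma$ by a majority vote in each block, with ties resolved as 0. These estimates form a monotone chain, so there are at most $d+1$ of them. A rule that disagrees with $h$ in fewer than $w/8$ rounds of the phase gives an estimate within Hamming distance $d/4$ of $\sigma$.

If $\sigma$ were independent of the view, Hoeffding's inequality would bound the probability of such an estimate by $(d+1)e^{-d/8}\le e^{-d/10}$. By Fano's inequality, the true probability is at most $(Cc'd+\ln2)/(d/10)\le0.1$. Hence, with probability at least $0.9$, every deterministic rule disagrees with $h$ in at least $w/8$ rounds of the phase.

*Step 3: the other phases cannot compensate.* Condition on the vectors $\sigma$ of all phases. Let $\mu_t$ be the mean of $y_t$, let $e_t=|h_t-g_t|$, and let $\eta=D/r\le1/2$.

The score $s_t$ is chosen before $y_t$ is revealed. So for each deterministic $g$, the process

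$$\exp\Big(\eta\sum_t(h_t-g_t)(\mu_t-y_t)-\eta^2\sum_te_t\mu_t(1-\mu_t)\Big)$$

is a supermartingale. There are $T+2$ deterministic rules, and $(T+2)e^{-D}\le0.1$. With probability at least $0.9$, all of them therefore satisfy

$$\mathrm{cost}_\theta(g)-\mathrm{cost}_\theta(h)\ge\sum_t\Big[(h_t-g_t)(\mu_t-\theta)-\eta e_t\mu_t(1-\mu_t)\Big]-r.\tag{8}$$

Padding contributes nonnegative terms to (8).

In a phase with $\theta'\ne\theta$, the odds of $\theta'$ and $\theta$ differ by a factor of at least 4. The odds of $\mu_t$ and $\theta'$ differ by a factor of at most 2. Hence $\mu_t$ lies on the same side of $\theta$ as $\theta'$, and $|\mu_t-\theta|\ge\mu_t(1-\mu_t)/2$. These terms are nonnegative as well.

The phases with $\theta'=\theta$ contribute as follows.

- By Step 2, the first terms in (8) from phase $\varphi$ total at least $\gamma w/8=5r$.
- By condition 3, the first terms from earlier phases total at least $-40r/39$.
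- Their lengths total at most $\frac43(a+b)/200$, and $\mu_t(1-\mu_t)\le\frac32\min\{\theta,1-\theta\}$. By admissibility, the subtracted terms total at most $\eta\min\{a,b\}/100\le r$.

Thus the right side of (8) exceeds $r$. The rule $g^h$ is a convex combination of two deterministic rules, so $\mathrm{Reg}(h)>r$.

All three steps hold together with probability at least $0.76$. Some fixed stream therefore makes the learner fail with probability above $1/4$, a contradiction. ∎

**Proof of (a).** Let $u_1=10^5/R_0$. Cells funded at $u_1$ satisfy condition 2. Sort them by decreasing *density* $\min\{a,b\}/R(a,b)^2$. Select the shortest initial segment with $\sum(a+b)\ge T$, or all of them if no such segment exists. Condition 1 then holds. Let $\Sigma$ be the sum of $ab/R(a,b)^2$ over the selected cells.

If no such segment exists, then $\Lambda'\le u_1T+\Sigma$. Otherwise, let $u^*$ be the last selected density. Then $S(u^*)\le\Sigma$, and $\Sigma\ge u^*\sum\max\{a,b\}\ge u^*T/2$. So $\Lambda'\le3\Sigma$. In both cases, (5) and the hypothesis of (a) give $\Sigma\ge c\Lambda(R)$.

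Next, group the selected cells by their ratio $b/a$ and their level $\lfloor\log_{40}R(a,b)\rfloor$. Keep only the largest cell of each group. Within a group, successive products $ab$ differ by a factor of at least 16, so this loses at most a factor $40^2\cdot16/15$ of the sum.

Then keep either the even or the odd levels, whichever carries more of the sum. By monotonicity of $R$, smaller cells with the same ratio now lie at distinct lower levels of the same parity. Their tolerances sum to at most $R(a,b)(40^{-1}+40^{-3}+\cdots)$, so condition 3 holds. Summing the conclusion of Lemma 3 over the phases gives $B^*(R)\ge c\Lambda(R)\ln N$.

**Proof of (b).** By (a), it suffices to show that $B^*(R)\ge c(T/R_0)\ln N/\ln(T/R_0)$. Put

$$j=\lfloor T/(3R_0)\rfloor\ge16,\qquad d=\lfloor\ln N/\ln j\rfloor\ge1,\qquad w=\lceil2R_0/d\rceil.$$

Then $k:=dw$ lies in $[2R_0,3R_0]$.

The stream has $d$ segments followed by negative padding. Each segment consists of $j$ runs of length $w$. In each segment, one independent, uniformly random run is positive and the others are negative. The class consists of the $j^d\le N$ possible labelings. The correct classifier has no errors and raises $k$ alarms, so its matching rule depends only on the learner's view.

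Call a segment *exposed* once its positive run, or at least half of its runs, has been queried. In an unexposed segment, each run has conditional probability at most $2/j$ of being positive. At most $2B/j$ segments receive $j/2$ queries. The expected number of exposed segments is therefore at most $4B/j$.

If $B\le dj/32$, the matching rule catches at most $4Bw/j+2k/j\le k/4$ positives in expectation. With probability at least $1/2$, it then misses more than $k/2\ge R_0$ of them. Hence $B^*(R)>dj/32$.

**Proof of (c).** Round $(P,Q)$ down to a cell $(a,b)$, and apply Lemma 3 to this cell alone. The expected number of queries in its phase is at most $B(a+b)/(200T)$. Comparing this with the lemma gives the claim. ∎

**The two examples.** For the rectangle, taking $u=1/r$ gives the upper bound. For the lower bound, we always have $uT\ge T/r$. If $ur^2\le\min\{P,Q\}/2$, then $I(u)\ge PQ/(4r^2)$. Otherwise, $uT\ge PQ/(2r^2)$. The triangle lies between two rectangles of comparable area, and $\Lambda$ is monotone in $R$.

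### A.7 Proof of Theorem 4

We have $T\ge(Dm)^{3/2}$. Hence $R_0\ge\kappa'D$ and

$$R(a,b)^2\ge2\kappa\kappa'T\sqrt{ab}/m^{3/2}\ge2\kappa\kappa'D\min\{a,b\}.$$

So $R$ is admissible in both parts.

(a) Take $u=1/R_0$. Only points of $[R_0,T]^2$ contribute to $I(u)$, so

$$\Lambda(R)\le\frac m{\kappa'}+\frac{m}{\kappa^2}\iint_{[R_0,T]^2}\frac{da\,db}{ab}\le\frac m{\kappa'}+\frac{m\ln^2m}{\kappa^2}.$$

For large enough $C$, Theorem 1 applies with budget $B=Dm$.

For the cost bound, let $L=\min_h\mathrm{cost}_\theta(h)$ and $L'=L+2R_0$. Take $P=\min\{T,2L'/\theta\}$ and $Q=\min\{T,2L'/(1-\theta)\}$. Then $R(P,Q)\le2\epsilon_\theta L'+R_0$, so $L+2R(P,Q)\le2L'$. Theorem 2(c) bounds the excess cost by $2\epsilon_\theta L+2R_0$.

(b) On the square $[Tm^{-1/4},Tm^{-1/8}]^2$, we have $R^2\le4\kappa^2ab/m$. Therefore $\min\{a,b\}/R^2\ge m^{9/8}/(4\kappa^2T)$ there. For any $u$, either $uT\ge m^{9/8}/(4\kappa^2)$ or the whole square contributes to $I(u)$. Thus

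$$\Lambda(R)\ge\frac m{4\kappa^2}\min\Big\{m^{1/8},\Big(\frac{\ln m}8\Big)^2\Big\}=\frac{m}{256c^2}.$$

Since $T/R_0=m^{3/4}$, Theorem 3(a) applies. For small enough $c$, it gives $B^*(R)>Dm=B$. ∎

### A.8 Proof of Theorem 5

(a) Ben-David, Pál and Shalev-Shwartz [17] construct at most $(T+1)^v$ experts whose predictions depend only on $x_1,\dots,x_t$. On every sequence of length $T$, each $h\in H$ agrees throughout with one of them. We run Algorithm 1 on these experts.

(b) We may assume $\varepsilon\le1/48$. Draw $n_0=O\big((v\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon\big)$ unlabeled samples. Apply the $\varepsilon$-net theorem [18] to symmetric differences of classifiers. With probability at least $1-\delta$, any two classifiers that agree on the samples disagree with probability at most $\varepsilon$. Keep one classifier for each labeling of the samples. By Sauer's lemma, this gives a class $H_0$ of size $N\le(n_0+1)^v$.

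Choose $T=\tilde O(v/\varepsilon^2)$ with $T\ge CD/\varepsilon^2$. Put $P=T\min\{1,\alpha+2\varepsilon\}$ and $Q=T\min\{1,\beta+2\varepsilon\}$. Let $R=\varepsilon T$ on $[0,P]\times[0,Q]$ and $R=\infty$ elsewhere. This tolerance is admissible. Running Algorithm 1 on $H_0$ with $T$ fresh samples uses $O(D(\alpha\beta/\varepsilon^2+1/\varepsilon))$ labels.

To score a new instance, pick $t$ uniformly and apply the score rule of round $t$. Apply the Azuma–Hoeffding inequality to the $T+2$ deterministic rules and to the classifiers in $H_0$. With probability at least $1-\delta$, all their error counts divided by $T$ are within $\varepsilon$ of the corresponding error probabilities. By linearity, the same holds for all threshold rules.

The representative in $H_0$ of any eligible $h$ then has counts at most $(P,Q)$. Round $\theta$ to $\mathcal G$ and use the rule $g^*$ of Theorem 2(b). Its expected cost exceeds that of $h$ by at most $4\varepsilon+2/T\le5\varepsilon$. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

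## Appendix B: Related Work

Label-efficient prediction goes back to Helmbold and Panizza [20]. Cesa-Bianchi, Lugosi and Stoltz [5] obtained its minimax regret through uniform sampling and importance weighting. Margin-based queries for linear classifiers were analyzed in [4] and adapted to imbalanced streams in [1], [2], [3]. Castro, Hellström and van Erven [7] query according to weighted expert disagreement plus a uniform floor, and prove label savings under a stochastic gap assumption. Rule (4) also combines an uncertainty term with a floor.

The closest earlier result is Hanneke's theorem [6] that every class benefits from active learning in the leading term. It treats i.i.d. data and the 0–1 loss, and it is sharper in logarithms than our Theorem 5. We treat arbitrary streams, separate the two error types, and cover all operating points together. The cost-sensitive method of [19] obtains savings that depend on disagreement coefficients, which our bounds do not involve.

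Our score rule uses defensive forecasting [8] and the two-point randomization of forecast hedging and online multicalibration [9], [10]. Serving many losses with one predictor is the goal of omniprediction [11], [12]. Recent work gives black-box reductions [13] and second-order guarantees [14] when every label is observed. Lemma 1 adapts this approach to labels sampled with score-dependent probabilities.

A single phase of Lemma 3 is the standard biased-coin construction [5], [15], [16]. To our knowledge, the tent accounts, the ordering that makes the costs of different phases add, and the resulting area law are new.

## References

[1] Y. Zhang, P. Zhao, S. Niu, Q. Wu, J. Cao, J. Huang, M. Tan. Online adaptive asymmetric active learning with limited budgets. arXiv:1911.07498, 2019.

[2] P. Zhao, S. C. H. Hoi. Cost-sensitive online active learning with application to malicious URL detection. KDD, 2013.

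[3] X. Zhang, T. Yang, P. Srinivasan. Online asymmetric active learning with imbalanced data. KDD, 2016.

[4] N. Cesa-Bianchi, C. Gentile, L. Zaniboni. Worst-case analysis of selective sampling for linear classification. JMLR, 2006.

[5] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[6] S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.

[7] R. M. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS, 2023.

[8] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[9] D. P. Foster, S. Hart. Forecast hedging and calibration. J. Political Economy, 2021.

[10] V. Gupta, C. Jung, G. Noarov, M. M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS, 2022.

[11] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.

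[12] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. FOCS, 2025.

[13] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

[14] J. Liu, H. Luo, L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

[15] M. Kääriäinen. Active learning in the non-realizable case. ALT, 2006.

[16] A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. ICML, 2009.

[17] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[19] A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, J. Langford. Active learning for cost-sensitive classification. ICML, 2017.

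[20] D. Helmbold, S. Panizza. Some label efficient learning results. COLT, 1997.
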